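# Seeded Graph Matching from Adaptive Edge Queries: Strategies and Converse Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of an unlabeled graph must be inspected in order to match it. An agent knows a labeled Erdős–Rényi graph with $n$ vertices and edge probability $p\le 1/2$, holds $o(n)$ seeds, and adaptively queries vertex pairs of a correlated unlabeled graph. Let $I$ be the mutual information between corresponding edge variables, and assume $nI\ge n^{\Omega(1)}$. Exact matching is shown to require, and to be possible with, $(1+o(1))\,n\log(np)/I$ queries in two regimes. In the first, $1/I$ is at most polylogarithmic; this includes every fixed edge distribution. In the second, $I=o(p)$ and the single-edge likelihood ratios are at most $n^{o(1)}$. Non-adaptive strategies need $(1-o(1))\,n\log n/I$ queries, so adaptivity breaks this barrier on polynomially sparse graphs in the second regime. The optimal count needs no seeds, and with enough seeds it is attained in polynomial time.

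## I. Introduction

Graph matching is used to link accounts across social networks and to measure the privacy risk of anonymized network data. Often only one of the two networks is public. The other must be probed one relationship at a time, and the number of probes is then the main cost of the attack.

Shirani, Garg and Erkip [1] treat seeded matching as a communication problem. The adjacencies of a vertex to the seeds form a random codeword, and each seed supplies about $I$ units of information on the label of that vertex. Their strategy uses $2\log n/I$ seeds, and they suggest that about $\log n/I$ are necessary. When both graphs are fully visible, seeds can in fact be dispensed with. Seedless thresholds were found in [4], [5], and efficient algorithms with few or no seeds in [6], [7].

The accounting of [1] can instead be applied to the adjacency entries that the agent reads. The first pass of their strategy reads about $2n\log n/I$ entries, and the accounting predicts that $n\log n/I$ are needed. We ask whether this is true for an agent who knows the first graph and chooses each entry after seeing the previous ones.

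Such an agent can try to steer its queries towards likely edges. The converse for channels with feedback therefore gives only $n\log n$ divided by the *capacity* of the edge channel, which can be much larger than $I$. The agent can also query two unmatched vertices against each other, so the problem does not split into $n$ separate searches.

The closest earlier work concerns active de-anonymization of one user in a bipartite graph [2], [3]. There about $\log n/I$ queries are shown to suffice among $n$ equally likely users, and [3] outlines a converse through feedback coding. That model has no queries between two unknown vertices, and it includes a noiseless identity query, which is unavailable here. Partial observation has also been studied for correlation detection [8], subgraph alignment [9], isomorphism testing [10] and planted cliques [11]. We know of no earlier determination of the leading constant for matching a whole graph from adaptive edge queries.

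Our contributions are as follows. We assume throughout that $nI\ge n^{\Omega(1)}$, and write $L_{\max}\le 1/p$ for the largest single-edge likelihood ratio.

- Exact matching is possible with $(1+o(1))\,n\log(npL_{\max})/I$ queries (Theorem 1).
- Suppose there are $o(n)$ seeds, and either $I=o(p)$ or $1/I$ is at most polylogarithmic. Then $T$ adaptive queries correctly label at most $TI/\log(np)+o(n)$ vertices (Theorem 2).
- With $o(n)$ seeds, non-adaptive exact matching needs $(1-o(1))\,n\log n/I$ queries (Proposition 1).

When Theorem 2 applies and $L_{\max}=n^{o(1)}$, the query complexity is therefore
$$(1+o(1))\,\frac{n\log (np)}{I}.$$
The cost of a vertex is set by the logarithm of the average degree. For a fixed edge distribution the prediction $n\log n/I$ is exact, even when the capacity exceeds $I$. For $p=n^{-a}$ in our range, the true cost is $1-a$ times the prediction.

Section II sets up the model. Section III describes and analyzes the strategies, Section IV proves the converses, and Section V states what remains open.

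## II. Problem Formulation

Logarithms are natural, and "whp" means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive constants that may change between uses.

Let $(X,Y)$ be a pair of binary variables whose law may depend on $n$. Write $p=P(X=1)$, $W_x(y)=P(Y=y\mid X=x)$ and $Q(y)=P(Y=y)$. Complementing the first graph if necessary, we take $p\le1/2$.

**Definition 1.** A *correlated pair* consists of a graph $g^1$ on the label set $[n]$, a graph $g^2$ on a set $V$ of size $n$, and a bijection $\sigma:V\to[n]$. The adjacency entries $A_{ij}$ of $g^1$ are independent Bernoulli($p$) variables, and $\sigma$ is uniform and independent of $A$. Given $(A,\sigma)$, the entries $B_e$ of $g^2$ are independent with laws $W_{A_{\sigma(e)}}$, where $e$ ranges over unordered pairs in $V$.

**Definition 2.** Fix a seed set $\mathcal S\subset V$ of size $\Lambda$. A *query strategy* is a possibly randomized procedure which knows $A$, $\sigma|_{\mathcal S}$ and the law of $(X,Y)$. At step $t$ it chooses a pair $e_t$, using the earlier answers, and receives $y_t=B_{e_t}$. After at most $T$ steps it outputs $\hat\sigma:V\to[n]$. It *succeeds* if $\hat\sigma=\sigma$. It is *non-adaptive* if all pairs are chosen before any answer is received.

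**Definition 3.** The *query complexity* is $(1+o(1))T_n$ if, for every fixed $\epsilon>0$, some strategy with $(1+\epsilon)T_n$ queries succeeds whp and every strategy with $(1-\epsilon)T_n$ queries fails whp.

Define
$$L(x,y)=\frac{W_x(y)}{Q(y)},\qquad \ell=\log L,\qquad L_{\max}=\max L\le\frac1p,\qquad \gamma=1+\log L_{\max}.$$
Let $D_x=D(W_x\|Q)$ and $I=I(X;Y)=pD_1+(1-p)D_0$. Then
$$0\le D_x\le I/p,\qquad D_x=I+(x-p)(D_1-D_0).\tag{1}$$
Our standing assumption is that, for some constant $c_0>0$,
$$nI\ge n^{c_0}.\tag{2}$$
Since $I\le p\log(e/p)$, this gives $\log(np)=\Theta(\log n)$ and $\gamma=O(\log n)$.

Write $\mathsf H^2(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$ and $\eta=\mathsf H^2(W_0,W_1)$.

**Lemma 1.** *The following hold.*

(a) $\mathbb E[\ell(X,Y)^2\mid X=x]\le C\gamma D_x$ *and* $\sum_yQ(y)(L(x,y)-1)^2\le 4I/p^2$.

(b) $cI/\gamma\le 1-\mathbb Ee^{-\ell(X,Y)/2}\le 2p\eta$ *and* $\mathsf H^2(W_1,Q)\ge\eta/12$.

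(c) *If $X'$ is a copy of $X$ independent of $(X,Y)$, then* $\mathbb E\sqrt{L(X',Y)/L(X,Y)}\le1-p\eta$.

*Proof.* Let $\psi(u)=u\log u-u+1$, so that $D_x=\sum_yQ(y)\psi(L(x,y))$. For $0\le u\le L_{\max}$,
$$u\log^2u\le C\gamma\psi(u),\qquad (\sqrt u-1)^2\le\psi(u)\le C\gamma(\sqrt u-1)^2.$$
Together with (1) and $(\sqrt u+1)^2\le4/p$, these give (a). They also give $D_x\le C\gamma\mathsf H^2(W_x,Q)$.

Next, $1-\mathbb Ee^{-\ell/2}=\mathbb E\,\mathsf H^2(W_X,Q)$. By convexity, $\mathsf H^2(W_1,Q)\le(1-p)\eta$ and $\mathsf H^2(W_0,Q)\le p\eta$. By the triangle inequality, $\mathsf H(W_1,Q)\ge(1-\sqrt p)\sqrt\eta$. This proves (b). The expectation in (c) equals $1-2p(1-p)\eta$. ∎

## III. Matching Strategies

Let $\omega\to\infty$ with $\omega\le\sqrt{\log n}$. The strategies use a *pool* $\mathcal P\subset V$ of
$$m=\lceil\omega\gamma\log n/I\rceil=o(n)$$
vertices whose labels are known. In this section $v$ is a vertex outside the pool and $j$ is a label outside $\sigma(\mathcal P)$. The *score* of $j$ for $v$ on a set $\mathcal P'\subset\mathcal P$ is
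$$\prod_{w\in\mathcal P'}L(A_{j\sigma(w)},B_{vw}).$$

**Sparse graphs: $p<\omega^{-1/8}$.** Here a candidate label can be checked cheaply by querying only its neighbors. The agent can thus afford almost $1/p$ false candidates per vertex.

Split the pool into halves $\mathcal P_1,\mathcal P_2$, and put $k=\lceil48\log n/\eta\rceil$ and $h=np\log^3n$. To *check* $j$ for $v$, query $v$ against the first $k$ vertices $w\in\mathcal P_2$ with $A_{j\sigma(w)}=1$, and accept if $\prod_wL(1,B_{vw})>1$.

For each $v$, the agent queries $v$ against the vertices of $\mathcal P_1$ in a fixed order and updates all scores. It checks each label when its score first reaches $h$, and stops at the first acceptance. The threshold-then-confirm structure follows [3], [12]. The saving comes from the neighbor check, which permits a threshold near $np$.

**Dense graphs: $p\ge\omega^{-1/8}$.** Here the agent avoids checking every vertex, and detects errors through label collisions.

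Put $d=\lceil(1+\epsilon/2)\log n/I\rceil$. Each $v$ is queried against its own independent uniform $d$-subset of the pool. It *claims* $j$ if $j$ is the only label whose score on this subset is at least $n^{1+\epsilon/4}$.

A *full read* of $v$ queries it against the whole pool and gives it a label of maximum score. The agent fully reads every vertex without a claim. Then, while two vertices hold the same label and are not both fully read, it fully reads both.

**Theorem 1.** *Assume (2) and fix $\epsilon>0$. For every seed size, including $\Lambda=0$, there is a strategy with at most $(1+\epsilon)\,n\log(npL_{\max})/I$ queries which succeeds whp. If $\Lambda I/(\gamma\log n)\to\infty$, it runs in polynomial time.*

The seedless case rests on the following lemma, whose proof is a union bound of the type used in [4].

**Lemma 2.** *A fixed set $\mathcal P$ of $m$ vertices can be labeled correctly whp with $o(n/I)$ queries and no seeds.*

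*Proof.* Query all pairs in $\mathcal P$. By (2), their number is at most $m^2=o(n/I)$. Output an injection $\tau:\mathcal P\to[n]$ maximizing $\prod_{e\subset\mathcal P}L(A_{\tau(e)},B_e)$.

Suppose $\tau$ differs from $\sigma$ at $r\ge1$ vertices. Then $\tau(e)\ne\sigma(e)$ for at least $r(m-2)/2$ pairs. Given $A$, the probability that $\tau$ does at least as well as $\sigma$ is at most
$$\prod_e\big(1-\eta\,\mathbf 1\{A_{\tau(e)}\ne A_{\sigma(e)}\}\big).$$
Each entry of $A$ occurs in at most two factors. We can therefore keep $r(m-2)/6$ nontrivial factors involving disjoint entries, and bound the others by one. The expectation is at most $(1-p\eta)^{r(m-2)/6}\le n^{-c\omega r}$ by Lemma 1(b). There are at most $n^{2r}$ such injections, and the sum over $r$ tends to zero. ∎

*Proof of Theorem 1.* If $\Lambda I/(\gamma\log n)\to\infty$, let $\omega$ grow slowly enough that the pool can be taken from the seeds. Otherwise obtain the pool from Lemma 2. All remaining steps take polynomial time. It suffices to bound the number of queries whp, since the agent can stop when its budget runs out. We condition on $\sigma$.

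*Sparse case.* By Lemma 1(b), $pm\ge c\omega\log n/\eta$. So whp every label has at least $k$ neighbors in $\sigma(\mathcal P_2)$. Given row $j$ of $A$, the answers in a check are independent, with law $W_1$ if $j=\sigma(v)$ and law $Q$ otherwise. A check therefore errs with probability at most $(1-\eta/12)^k\le n^{-4}$, and whp all possible checks are correct.

A check costs $k\le Cp\gamma\log n/I$ queries. Since $p\gamma\le p\log(e/p)\to0$, the checks of true labels cost $o(n\log n/I)$ in total. The score of a false label is a nonnegative martingale of mean one, so it reaches $h$ with probability at most $1/h$. The expected cost of all false checks is at most $n^2k/h=o(n/I)$.

The logarithm of the true score is a random walk with drift $I$ and steps at most $\log L_{\max}$. Extend it independently beyond $\mathcal P_1$, and let $t_v$ be the time at which it reaches $\log h$. The $t_v$ are independent, and
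$$\mathbb Et_v\overset{(a)}{\le}\frac{\log(hL_{\max})}{I},\qquad P(t_v>|\mathcal P_1|)\le\sqrt h\,\big(\mathbb Ee^{-\ell/2}\big)^{|\mathcal P_1|}\overset{(b)}{\le}n^{-2},$$
where (a) is Wald's identity and (b) follows from Lemma 1(b). Thus whp every vertex is labeled correctly. The sum $\sum_v\min(t_v,m)$ has standard deviation at most $m\sqrt n=o(n/I)$. The total cost is whp at most $n\log(npL_{\max})/I+o(n\log n/I)$.

*Dense case.* Now $\gamma=O(\log\log n)$ and $\log(np)\sim\log n$. By Lemma 1(c), the probability that some possible full read is wrong is at most $n^2(1-p\eta)^m=o(1)$.

Let $\kappa(x,x')=\sum_yW_x(y)L(x',y)$. It has mean one on independent Bernoulli($p$) arguments. By Cauchy–Schwarz and Lemma 1(a), $|\kappa-1|\le4I/p^2$. Since $m\ge\omega\log n$, Hoeffding's inequality shows that whp, for all distinct labels $i,j$ outside $\sigma(\mathcal P)$,
$$\frac1m\sum_{w\in\mathcal P}\kappa(A_{i\sigma(w)},A_{j\sigma(w)})\le1+12I\omega^{-1/4}.$$
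Fix such an $A$. The expected score of a false label is the average, over $d$-subsets of the pool, of products of these terms. By Maclaurin's inequality it is at most $(1+12I\omega^{-1/4})^d=n^{o(1)}$. Hence
$$P(v\text{ gives }j\text{ a score}\ge n^{1+\epsilon/4}\mid A)\le n^{-1-\epsilon/8}\qquad(j\ne\sigma(v)).\tag{3}$$
Given $A$, these events are independent for different $v$.

Call $v$ *bad* if it does not claim $\sigma(v)$. Averaged over $A$, the true label misses the threshold with probability $O(\gamma/\log n)$, by Chebyshev's inequality and Lemma 1(a). With (3), the expected number of bad vertices on the above event for $A$ is $O(n\gamma/\log n)$.

When all full reads are correct, any other vertex is fully read only if a bad vertex claims its label. The number of full reads is then at most twice the number of bad vertices. Their expected cost on these events is $O(n\omega\gamma^2/I)=o(n\log n/I)$. The initial queries cost at most $nd$, so the budget is met whp.

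The final labeling is a bijection. If it is wrong, there is a cycle $v_1,\dots,v_r$ in which each $v_i$ claims $\sigma(v_{i+1})$. By (3), this has probability at most $\sum_{r\ge2}n^rn^{-(1+\epsilon/8)r}=o(1)$. ∎

**Remark.** For a fixed law of $(X,Y)$, polynomial time needs only $\Lambda\ge(1+\epsilon)\log n/I$. Label $m$ further vertices by comparing their scores on $\lceil(1+\epsilon)\log n/I\rceil$ seeds with the threshold $n^{1+\epsilon/2}$. By the Chernoff and Markov inequalities, each is mislabeled with probability at most $n^{-c}$. As $m$ is polylogarithmic, they form a correct pool whp.

## IV. Converse Bounds

**Theorem 2.** *Assume (2), $\Lambda=o(n)$, and one of the following:*

(i) $I=o(p)$;

(ii) $I\ge(\log n)^{-C_0}$ *for some constant $C_0$.*

*Let $N$ be the number of vertices labeled correctly by a strategy with $T$ queries. For every fixed $\epsilon>0$, whp*
$$N\le\frac{TI}{\log(np)}+\epsilon n.$$

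Combining Theorems 1 and 2 gives the main result.

**Corollary 1.** *Assume (2) and $\Lambda=o(n)$. If (ii) holds, or if (i) holds and $L_{\max}=n^{o(1)}$, the query complexity is $(1+o(1))\,n\log(np)/I$.*

Subject to (2), this covers every pair of equal density with $L_{\max}$ bounded. Indeed, then $I=O(p^2)$, so (i) holds along the indices where $I<1/\log n$, and (ii) holds along the others.

For example, let each graph keep every edge of a common $G(n,1/2)$ independently with probability $n^{-a}$, where $0<a<1/2$. Then $L_{\max}=2$ and $I\sim(2\log2-1)p^2$. The query complexity is $(1-a+o(1))\,n\log n/I$.

In proving Theorem 2 we may assume that $T\le n\log n/I$, that the strategy is deterministic, and that it queries exactly $T$ distinct pairs. Write $X_t=A_{\sigma(e_t)}$ and $\ell_t=\ell(X_t,y_t)$.

### A. Revealing rules

Once the agent has nearly identified some vertices, it can bias the variables $X_t$. We deal with this by setting such vertices aside and paying for their labels.

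A *revealing rule* is a random chain $\mathcal S\subset R_0\subset\dots\subset R_T\subset V$. It is used only in the analysis, and the agent does not see it. Query $t$ is *active* if $e_t\not\subset R_{t-1}$.

A *decoder* assigns to each answer string $y_1\dots y_t$, for $0\le t\le T$, a set containing $\mathcal S$ and an injective labeling of that set. Its outputs extend one another as the string grows. It *tracks* the rule if, on the actual answers, it outputs $(R_t,\sigma|_{R_t})$ for every $t$. Below, decoders are specified by advice strings. A decoder whose advice becomes inconsistent stops enlarging its set.

**Lemma 3.** *Let $1\le M\le n^{1-c}$ and $\xi=o(n\log n)$. Let $\mathcal D_0,\dots,\mathcal D_n$ be families of decoders, depending on $A$, with $|\mathcal D_k|\le M^ke^\xi$. Suppose that whp some member of $\mathcal D_{|R_T|}$ tracks the rule and*
$$\sum_{t\text{ active}}\ell_t\le IT+\xi.\tag{4}$$
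*Then whp $N\le N_0:=IT/\log(n/M)+\epsilon n$.*

*Proof.* Fix $A$. A decoder $D$ supplies the seed labels, so it determines each query, and whether that query is active, from the earlier answers. Define a distribution $Q_D$ on answer strings by drawing each active answer from $Q$, and each inactive answer from the channel $W$ using the labels given by $D$.

If $D$ tracks the rule and (4) holds, then
$$P(\sigma,y\mid A)=\frac{Q_D(y)}{n!}\exp\Big(\sum_{t\text{ active}}\ell_t\Big)\le\frac{Q_D(y)\,e^{IT+\xi}}{n!}.$$
Let $K$ be the number of vertices which are in $R_T$ or are labeled correctly. Given $D$, $y$ and $K$, at most $2^nn^{n-K}$ bijections $\sigma$ are possible. Sum over these, over $y$, over $D\in\mathcal D_k$ with $k\le K$, and over $K>N_0$. This gives
$$P(N>N_0)\le o(1)+(n+1)^2(2e)^ne^{IT+2\xi}(M/n)^{N_0}=o(1).\qquad∎$$

### B. Weakly correlated graphs

Assume (i), and put
$$d=\frac{\log n}{I},\qquad\delta=\max\Big\{(I/p)^{1/6},\frac1{\log n}\Big\},\qquad\Delta=\lceil d/\delta\rceil,\qquad b=\delta^2pd.$$
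Then $\delta\to0$ and $\delta^5pd/\log n\to\infty$.

We show that a vertex whose queries are biased has its label in a short list, which can be computed from a small random sample of the labeling. The idea is related to sampling in property testing [13] and to graph containers [14].

For a sequence $s=(s_1,\dots,s_r)$ of distinct labels, let $\mathcal C(s)$ be the set of labels $i$ such that, for some $j\le r$,
$$i\notin\{s_1,\dots,s_j\}\quad\text{and}\quad\Big|\sum_{l\le j}(A_{is_l}-p)\Big|\ge b.$$
This set can only grow when $s$ is extended.

**Lemma 4.** *Whp, $|\mathcal C(s)|\le M_0:=\lceil36\log n/(\delta^6p)\rceil$ for every $s$ of length at most $\Delta$.*

*Proof.* For fixed $s$, the events $\{i\in\mathcal C(s)\}$ depend on disjoint sets of entries. Indeed, an entry joining two terms of $s$ is used only by the later term. By the maximal form of Bernstein's inequality, each event has probability at most
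$$2\exp\big(-b^2/(2p\Delta+b)\big)\le n^{-1}\exp(-\delta^5pd/6).$$
A union bound over $s$ and over sets of $M_0$ labels gives failure probability at most
$$(n+1)^\Delta\exp(-M_0\delta^5pd/6)\le(n+1)^\Delta n^{-3\Delta}.\qquad∎$$

*Proof of Theorem 2 under (i).* Let $\Gamma$ contain each vertex with probability $\delta$, independently of everything else. Set $R_0=\mathcal S\cup\Gamma$. Each $v\notin R_0$ keeps two sequences $s_v,s'_v$, initially empty. When $e_t=\{v,w\}$ and $v\notin R_{t-1}$:

1. Append $\sigma(w)$ to $s_v$ if $w\in\Gamma$.
2. Append $\sigma(w)$ to $s'_v$ if $w\in R_{t-1}$.
3. Put $v$ in $R_t$ if this is its $\Delta$th query, or if $\sigma(v)\in\mathcal C(s_v)\cup\mathcal C(s'_v)$.

*Decoders.* Whp $|\Gamma|\le2\delta n$. At most $2T/\Delta\le2\delta n$ vertices reach $\Delta$ queries. The advice lists $\Gamma$, the vertices revealed at their $\Delta$th query, and the other revealed vertices. It gives the labels of the first two groups and of the seeds.

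For each vertex of the third group, the advice states which of its two lists captures its label, and the rank of that label in order of entry to the list, with ties broken by label. The sequences contain only labels revealed earlier, so this advice is enough to track the rule. By Lemma 4,
$$|\mathcal D_k|\le4^nn^{\Lambda+4\delta n}(2M_0)^k.$$

*Bias.* For $v\notin R_0$, let $S_v$ be the sum of $X_t-p$ over the queries at $v$ with $v\notin R_{t-1}$. Let $S'_v$ be the part of this sum in which the other endpoint is in $R_{t-1}$. Then
$$2\sum_{t\text{ active}}(X_t-p)=\sum_{v\notin R_0}(S_v+S'_v).$$
The rule ensures that $|S'_v|\le b+1$. We claim that whp $|S_v|\le2b/\delta+1$ for all $v$.

Condition on $(A,B,\sigma)$. This fixes all queries and leaves $\Gamma$ random. For a given $v$, let $j\le\Delta$ be the first index, if any, at which the sum of $X_t-p$ over its first $j$ queries reaches $2b/\delta$ in absolute value. Over these queries,
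$$\sum(X_t-p)^2\le\sum X_t+p^2\Delta\le3p\Delta.$$
The subsum over partners in $\Gamma$ has independent terms, mean at least $2b$ in absolute value, and variance at most $3\delta p\Delta\le6pd$. By Bernstein's inequality, its absolute value is below $b$ with probability at most $\exp(-\delta^4pd/13)\le n^{-2}$. Otherwise $v$ is revealed by its $j$th query. The claim follows.

Hence whp $|\sum_{t\text{ active}}(X_t-p)|\le2\delta pdn$, and (1) gives
$$\sum_{t\text{ active}}D_{X_t}\le IT+2\delta n\log n.\tag{5}$$

*Noise.* Given $(A,\sigma,\Gamma)$, the partial sums of $\mathbf 1\{t\text{ active}\}(\ell_t-D_{X_t})$ form a martingale, since no pair is queried twice. By Lemma 1(a) and (5), its predictable variation is whp at most $Cn\log^2n$. Stop it before the variation exceeds this bound and apply Chebyshev's inequality. Its final value is whp at most $n$, which proves (4).

Lemma 3 now applies with $M=2M_0$. Since $\log(n/M)=\log(np)-O(\log\log n)$ and $IT\le n\log n$, the theorem follows. ∎

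### C. Dense graphs

Assume (ii). A vertex may now receive only $O(\log n)$ queries, which is too few for the sampling argument. We use instead a bound that holds simultaneously for all sets of queries the agent could make.

Here $1/p$ and $L_{\max}$ are at most polylogarithmic, and $\gamma=O(\log\log n)$. Put
$$\Delta=\lceil\log^2n/I\rceil,\qquad\theta=(\log n)^{-1/4},\qquad\mu=\exp\big((\log n)^{2/3}\big).$$
Define
$$z(y)=\mathbb E\,L(X,y)^{1+\theta},\qquad f(x,y)=\frac{L(x,y)^{1+\theta}}{z(y)},\qquad z=\sum_yQ(y)z(y),\qquad\tilde Q(y)=\frac{Q(y)z(y)}{z}.$$
Jensen's inequality gives $z(y)\ge1$. Thus $f\le f_*:=L_{\max}^2$, and
$$\mathbb Ef(X,y)=1,\qquad W_x(y)\,e^{\theta\ell(x,y)}/z=\tilde Q(y)f(x,y).\tag{6}$$
Since $z=\mathbb Ee^{\theta\ell}$ and $e^u\le1+u+u^2$ for $u\le1$, Lemma 1(a) gives
$$0\le\log z\le\theta I(1+C\theta\gamma).\tag{7}$$

A *pattern* is a nonempty set $U$ of at most $n$ vertices together with a set of distinct *links*. A link joins either two vertices of $U$, in which case it is *inner*, or a vertex of $U$ and a label, called an *anchor*. Each link $e$ has a mark $y_e\in\{0,1\}$, and each vertex of $U$ is in at most $\Delta$ links.

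An *embedding* is an injection $\tau:U\to[n]$ avoiding the anchors. We extend it to links by fixing the anchors. For $U'\subset U$, let
$$F(U',\tau)=\prod_ef(A_{\tau(e)},y_e),$$
where the product is over the links whose non-anchor endpoints all lie in $U'$. The *weight* of $\tau$ is $F(U,\tau)$. The embedding is *tame* if $F(U',\tau)\le f_*n^{|U'|}$ for every $U'\subset U$.

**Lemma 5.** *Whp, every pattern satisfies*
$$Z:=\sum_{\tau\text{ tame}}F(U,\tau)\le(n\mu)^{|U|}.$$

*Proof.* We treat the anchor links directly, and the inner links by a high-moment argument in the manner of [15].

Take at most $\Delta$ distinct labels $a_l$ with marks $y_l$. For any other label $i$, put
$$\phi(i)=\prod_lf(A_{ia_l},y_l),\qquad\bar\phi(i)=\phi(i)\,\mathbf 1\{\phi(i)\le f_*n\}.$$
The variables $\bar\phi(i)/(f_*n)$ are independent, lie in $[0,1]$, and have total mean at most one. Their sum exceeds $2\Delta\log n$ with probability at most $e^{e-1}n^{-2\Delta}$. There are at most $(2n+1)^\Delta$ choices of labels and marks. So whp all of them satisfy
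$$\sum_i\bar\phi(i)\le2f_*\Delta\,n\log n.\tag{8}$$

Fix a pattern with $|U|=u$, and let $\bar\phi_v$ be the function given by the anchor links of $v$. Condition on all entries of $A$ incident to anchors. Assume that (8), summed over non-anchor labels, holds for each $\bar\phi_v$. Put $k=\lceil3\Delta\log n\rceil$ and $K=\lceil\sqrt{\log n}\rceil$.

We claim that for every graph $G$ on the non-anchor labels with maximum degree at most $k\Delta$, and all values of the entries $A_G$,
$$\mathbb E[Z\mid A_G]\le(n\mu/e)^u.\tag{9}$$

For an embedding $\tau$, let $J$ be the set of inner links that it maps into $G$. Let $U'$ be the union of the components of $(U,J)$ with more than $K$ vertices. If $\tau$ is tame, its links fall into four groups:

- The links counted in $F(U',\tau)$ contribute at most $f_*n^{|U'|}$.
- The anchor links of each $v\notin U'$ contribute $\bar\phi_v(\tau(v))$.
- The links of $J$ outside $U'$ number at most $Ku$, and each contributes at most $f_*$.
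- The remaining links use distinct unconditioned entries, so their product has mean one by (6).

Bounding the first three groups and then dropping the tameness indicator gives
$$\mathbb E\big[F(U,\tau)\mathbf 1\{\tau\text{ tame}\}\mid A_G\big]\le f_*^{1+Ku}\,n^{|U'|}\prod_{v\notin U'}\bar\phi_v(\tau(v)).$$

To sum over $\tau$, first choose $U'$ and a rooted spanning forest of $J$ on $U'$. There are at most $(\Delta+2)^u$ choices. There are at most $u/K$ roots, each with at most $n$ images. Every other vertex of $U'$ has at most $k\Delta$ images once its parent is placed. The vertices outside $U'$ are summed using (8). Altogether,
$$\mathbb E[Z\mid A_G]\le\Big(n\cdot f_*^{K+1}\,n^{1/K}(\Delta+2)\,k\Delta\cdot2f_*\Delta\log n\Big)^u=\Big(n\,e^{O(\sqrt{\log n}\,\log\log n)}\Big)^u.$$
This proves (9).

Now let $r\le k$, and expand $Z^{r-1}$ as a sum over tuples of embeddings. Apart from the anchor entries, each term depends only on $A_G$, where $G$ is the union of the images of the inner links. This graph has maximum degree at most $k\Delta$. By (9), $\mathbb EZ^r\le(n\mu/e)^u\,\mathbb EZ^{r-1}$. Markov's inequality for $Z^k$ then gives
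$$P\big(Z>(n\mu)^u\big)\le e^{-uk}\le n^{-3\Delta u}.$$
Up to renaming vertices, there are at most $(4n+1)^{\Delta u}$ patterns of size $u$. A union bound over patterns and over $u\ge1$ finishes the proof. ∎

*Proof of Theorem 2 under (ii).* Fix $A$ satisfying Lemma 5. We first work with an arbitrary fixed set $R_0\supset\mathcal S$. We halt the strategy just before any vertex outside $R_0$ would receive its $(\Delta+1)$st query.

*The rule.* Let $R\supset R_0$ and $U\subset V\setminus R$. Consider the queries up to time $t$ which meet $U$ and lie inside $U\cup R$. They form a pattern, with the answers as marks and with endpoints in $R$ replaced by their labels. Let $F_t(U\mid R)$ be the weight of $\sigma|_U$ in this pattern, with $F_t(\emptyset\mid R)=1$. It is almost surely positive, and for disjoint $U,U'$,
$$F_t(U\cup U'\mid R)=F_t(U\mid R)\,F_t(U'\mid R\cup U).\tag{10}$$

After query $t$, let $U_t$ be an inclusion-minimal maximizer of $F_t(U\mid R_{t-1})\,n^{-|U|}$, with ties broken in a fixed way. It may be empty. Set $R_t=R_{t-1}\cup U_t$. By (10),
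$$F_t(U\mid R_t)\le n^{|U|}\qquad\text{for all }U\subset V\setminus R_t.\tag{11}$$

A nonempty $U_t$ has three properties. First, its weight exceeds $n^{|U_t|}$, by minimality. Second, $\sigma|_{U_t}$ is tame, because (11) held at time $t-1$ and one query multiplies any weight by at most $f_*$.

Third, $U_t$ is connected in the graph of queried pairs and meets $e_t$. To see this, note that the maximized ratio factors over the components of $U_t$. A component whose pattern omits $e_t$ has ratio at most one by (11) at time $t-1$, so it could be removed.

Call $(U,\tau)$ an *option* at time $t$ if $U\subset V\setminus R_{t-1}$ is connected, $U$ meets $e_t$, and $\tau$ is a tame embedding of its pattern. The options are determined by the answers so far and the labels on $R_{t-1}$. Walking around a spanning tree shows that there are at most $2\Delta^{2u}$ possible sets of size $u$. With $\lambda=n\mu^2$, Lemma 5 gives
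$$\sum_{\text{options}}F(U,\tau)\,\lambda^{-|U|}\le\sum_{u\ge1}2(\Delta^2/\mu)^u\le1/\Delta.\tag{12}$$

*Information in the active queries.* Let $\Psi=\prod_{t\text{ active}}(e^{\theta\ell_t}/z)$ and $n'=n-|R_0|$. Let $U_\infty$ be the set of vertices never revealed. Each active query belongs to the pattern of exactly one of the sets $U_1,U_2,\dots,U_\infty$, and inactive queries belong to none. Write $F_j$ for the weight of $\sigma|_{U_j}$ in its pattern.

The sizes of these sets add up to $n'$. By (6),
$$\mathbb E\big[\Psi\mid A,\sigma|_{R_0}\big]=\frac{\lambda^{n'}}{n'!}\sum_{\sigma,y}\ \prod_{t\text{ active}}\tilde Q(y_t)\prod_{t\text{ inactive}}W_{X_t}(y_t)\prod_jF_j\lambda^{-|U_j|}.$$
The pair $(\sigma,y)$ is determined by the history
$$y_1,\ \sigma|_{U_1},\ y_2,\ \sigma|_{U_2},\ \dots,\ \sigma|_{U_\infty}.$$
We sum over this history from its end to its beginning.

- The final embedding is tame by (11), so its sum is at most one by Lemma 5.
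- Each $\sigma|_{U_t}$ is empty or an option, so its sum is at most $1+1/\Delta$ by (12).
- Each $y_t$ is weighted by a probability distribution determined by the preceding history, so its sum is at most one.

Consequently,
$$\mathbb E[\Psi\mid A]\le\frac{\lambda^{n'}}{n'!}\,(1+1/\Delta)^T\le e^{2n}\mu^{2n}\le\mu^{3n}.$$
By Markov's inequality and a union bound over the at most $2^n$ choices of $R_0$, whp $\Psi\le\mu^{4n}$ for all of them at once.

We may therefore let $R_0$ consist of the seeds and the vertices that receive more than $\Delta$ queries in the actual run. For this choice the strategy is never halted, and $|R_0|\le\Lambda+2n/\log n=o(n)$. By (7),
$$\sum_{t\text{ active}}\ell_t\le\frac{T\log z+4n\log\mu}{\theta}\le IT+C\theta\gamma\,n\log n+4n(\log n)^{11/12}.$$
This is (4).

*Decoders.* By (12), at most $\mu^{2u}$ options of size $u$ have weight above $n^u$. The advice consists of $R_0$, its labels, the sizes $|U_t|$, and the rank of each nonempty $\sigma|_{U_t}$ among these options. The number of advice strings is at most
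$$2^n\,n^{\Lambda+2n/\log n}\binom{T+n}{n}\mu^{2n}=e^{o(n\log n)}.$$
Lemma 3 applies with $M=1$. Since $\log(np)\le\log n$, the theorem follows. ∎

### D. Non-adaptive strategies

**Proposition 1.** *Assume (2) and $\Lambda=o(n)$. A non-adaptive strategy that succeeds whp uses $T\ge(1-o(1))\,n\log n/I$ queries.*

*Proof.* Condition on $A$, the seed labels and the randomness of the strategy, so that the queries are fixed. A query between two seeds carries no information.

For any other query, $P(X_t=1)$ is either the density of $g^1$ on the non-seed labels, or the density between one seed label and the non-seed labels. Since $np\ge n^c$, whp all these densities are $(1+o(1))p$. Then (1) gives $I(X_t;y_t)\le\mathbb ED_{X_t}=(1+o(1))I$.

The answers are independent given $\sigma$, so their mutual information with $\sigma$ is at most $(1+o(1))IT$. By Fano's inequality it must be at least $(1-o(1))\log\big((n-\Lambda)!\big)$. ∎

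## V. Conclusion

We have shown that exact matching from adaptive edge queries costs $(1+o(1))\,n\log(np)/I$ queries under the conditions of Corollary 1. In this range, $o(n)$ seeds do not change the leading term. Their role in our strategies is to avoid one exhaustive search.

Two cases remain open. If $I=o(p)$ but $L_{\max}$ is a power of $n$, our upper and lower bounds differ by $n\log L_{\max}/I$, which comes from the overshoot of the sequential test. If neither condition of Theorem 2 holds, as for polynomially sparse graphs with constant correlation, we prove only the upper bound and the non-adaptive converse.
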